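# Learning Noisy Linear Threshold Functions in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Frieze, Kannan and Vempala proved that linear threshold functions in $n$ dimensions can be learned in polynomial time under random classification noise, however small the margin. Their algorithm and its successors take many rounds, each with substantial linear algebra. Even for noise-free Boolean examples, linear programming gives a bound of order $n^{\omega+1}$, where $\omega$ is the exponent of matrix multiplication.

We show that $\tilde O(n^\omega b^2)$ arithmetic operations suffice for any distribution on points with $b$-bit coordinates, at any fixed accuracy and noise rate. As a function of the dimension, this is the cost of one least-squares fit. The same bound holds for prediction under Massart noise.

The algorithm is a version of the Ho–Kashyap procedure that retires examples one at a time. Its speed comes from a recursive sketch that follows a least-squares residual through adaptively chosen updates and deletions. Its noise tolerance comes from a martingale argument that lets one noisy sample serve for the entire run.

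## 1 Introduction

The running time of the Perceptron Algorithm depends on the margin of the data, which can be exponentially small. Blum, Frieze, Kannan and Vempala [BFKV98] removed this dependence while keeping tolerance to random classification noise. Their algorithm repeatedly removes outliers, rescales the space, and classifies a small part of the remaining distribution. It outputs a decision list of linear threshold functions.

Much has been added since. Cohen [Coh97] obtained a single threshold function as the hypothesis. Dunagan and Vempala found the optimal form of outlier removal [DV04] and a rescaled Perceptron Algorithm [DV08]. Diakonikolas, Gouleakis and Tzamos [DGT19] handled Massart noise, and Chen, Koehler, Moitra and Yau [CKMY20] did so with a single threshold function. Using Forster transforms, Diakonikolas, Kane and Tzamos made first the sample size [DKT21] and then the number of arithmetic operations [DTK23] independent of the precision of the data.

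The dependence on the dimension has remained high. The guarantees for these methods allow at least order $n$ rounds, each processing at least $n$ examples. On a sample of linear size, a single Forster transform costs about $n^{\omega+3}$ operations by the strongly polynomial method of [DR24]. The method of [JLT25] costs about $n^\omega$ times the logarithm of a condition number, and that logarithm can be of order $n$.

Without noise one can use linear programming. But the bounds for interior point methods charge matrix multiplication time for each bit of accuracy [CLS19], and Boolean threshold functions can need order $n\log n$ bits per weight [Hås94]. We know of no earlier bound below $n^3$, even for Boolean examples, constant accuracy and no noise.

Let $\omega>2$ be any constant such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.372$ [ADV+25], and a recent preprint gives any value above $9/4$ [Ope26].

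**Theorem 1** *Linear threshold functions over $b$-bit integer points in $\mathbf R^n$ can be PAC learned to error $\epsilon$, under any distribution and random classification noise of rate at most $\eta<1/2$, using*
$$\tilde O\left(\frac{nb}{\epsilon^2(1-2\eta)^2}\right)\text{ examples and }\ \tilde O\left(\frac{n^\omega b^2}{\epsilon^6(1-2\eta)^6}\right)\text{ arithmetic operations.}$$
*The hypothesis is a decision list of linear threshold functions.*

**Theorem 2** *Under Massart noise bounded by $\eta<1/2$, the noisy label of a random test point can be predicted with error probability at most $\eta+\epsilon$, using $\tilde O(nb/\epsilon^2)$ examples and $\tilde O(n^\omega b^2/\epsilon^6)$ operations in total.*

**Remark:** The improvement is in the dependence on $n$. For very large $b$, the algorithm of [DTK23] uses fewer operations. Sample size nearly linear in $n$, with no margin assumption, was asked for in [CKST24, DZ24], and the theorems provide it when $b$ is polylogarithmic.

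The algorithm gives every example a numerical target, initially zero. Each step moves one target up or down by one, chosen so that the targets stay close to a linear function. An example is retired after a fixed number of moves, so the number of steps is nearly linear in the sample size.

Two difficulties arise. First, updating the least-squares problem after a retirement costs order $n^2$, and the updates are hard to batch because their order is not known in advance. We replace the objective, during any $k$ consecutive steps, by a sketch with about $k$ rows that slightly overestimates it. This sketch is sketched again for each half of the steps, and so on.

Second, the set of surviving examples depends on the labels, so their noise may become biased. We add a Gaussian to each label, and let the algorithm see only the least-squares fit and the labels of retired examples. The surviving labels then remain almost unbiased throughout.

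### 1.1 The structure of this paper

Section 2 states the Tracking Lemma, which describes the sketch. Section 3 gives the algorithm and analyzes it under a condition that is trivial for noise-free data. Section 4 establishes that condition for noisy data. Section 5 proves the Tracking Lemma.

### 1.2 Notation, definitions, and preliminaries

Examples come from a distribution $D$ on the integer points of $[-2^b,2^b]^n$, where $b\ge1$. (In [BFKV98] each coordinate may have its own denominator. Clearing denominators in each example covers that case, with $nb$ in place of $b$.) The target function is $f(x)=\operatorname{sign}(w^*\cdot x)$. By appending a constant coordinate and shifting the threshold slightly, we may assume that $w^*\cdot x$ is never zero.

The observed label $y\in\{-1,1\}$ has conditional mean $\mu(x)$. *Random classification noise* means that $\mu=\beta f$ for an unknown constant $\beta\ge1-2\eta$. *Massart noise* means only that $f\mu\ge\beta$, where $\beta=1-2\eta$. A PAC learner is given $\epsilon,\delta,\eta$. With probability $1-\delta$ it must return a hypothesis that disagrees with $f$ on at most an $\epsilon$ fraction of $D$.

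We count arithmetic operations, comparisons, and draws of a random bit or a standard Gaussian. Section 5.4 discusses the lengths of the numbers. The notation $\tilde O$ hides powers of the logarithms of $n,b,1/\epsilon,1/\delta$ and $1/(1-2\eta)$. The letter $C$ denotes a sufficiently large constant.

**Projections.** Fix points $x_1,\dots,x_m$, with $m\ge n$. For $S\subseteq[m]$ let
$$N_S=\Big\{r\in\mathbf R^m:\ r\text{ is supported on }S,\ \sum_i r(i)x_i=0\Big\}.$$
Let $Q_S$ be the orthogonal projection onto $N_S$, and $P_S=\mathrm{Id}-Q_S$. Outside $S$, the vector $P_Sv$ equals $v$. On $S$ it is the least-squares fit of $v$ by a linear function of the points.

Put $A_S=\sum_{i\in S}x_ix_i^T$. The *leverage* of $i$ is $h_S(i)=(P_S)_{ii}$, which equals $x_i^TA_S^+x_i$ when $i\in S$. As $S$ shrinks, the range of $P_S$ grows, and so do the leverages.

**Runs.** Let $m$ and $K$ be powers of two, and $T=Km=2^L$. A *run* is a sequence of $T$ steps, starting from $S_0=[m]$ and $u_0=0\in\mathbf R^m$. Step $t$ picks $i_t\in S_t$ and a sign $\sigma_t$, and sets $u_{t+1}=u_t+\sigma_te_{i_t}$. If this is the $K$th pick of $i_t$, that index is *retired* and $S_{t+1}=S_t\setminus\{i_t\}$. Otherwise $S_{t+1}=S_t$.

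We write $P_t,Q_t,A_t,h_t$ for the objects belonging to $S_t$. The step that retires $i$ is $t_i$, and $h^*(i)=h_{t_i}(i)$.

A *block* is a dyadic interval $I=[p,q)\subseteq[0,T)$. Blocks come in $L+1$ lengths. For a sequence $(v_t)$ put $\Delta_Iv=v_q-v_p$. For $t<T$, the difference $v_t-v_0$ is a sum of at most $L$ terms $\Delta_Iv$, each with $q\le t$.

We use three standard facts.

**Fact 1** [IMH82] *For a $k\times m$ matrix with $k\le m$, the pseudoinverse and the lexicographically first column basis can be found in $O(mk^{\omega-1})$ operations.*

**Fact 2** [Ach03, BDDW08] *Let $0<\theta<1$, and let $\Phi$ have $k\ge C(d+\ln(1/\nu))/\theta^2$ rows of independent random signs. For any fixed $d$-dimensional subspace, with probability at least $1-\nu$ all its vectors satisfy $(1-\theta)|v|^2\le|\Phi v|^2/k\le(1+\theta)|v|^2$.*

**Fact 3** (matrix Chernoff bound [Tro12]) *Keep each $i\in S$ independently with probability $\pi_i\ge\min(1,Ch_S(i)\ln(2n/\nu))$. With probability at least $1-\nu$, we have $\frac12A_S\preceq\sum_{i\text{ kept}}x_ix_i^T/\pi_i\preceq2A_S$.*

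## 2 The Tracking Lemma

The algorithm would like to know the leverages and the residual $Q_t(z+\alpha u_t)$, where $z$ is a vector of labels and $\alpha$ is a step size. The next lemma supplies cheaper substitutes.

**Lemma 1 (Tracking Lemma)** *Let $z\in\mathbf R^m$ and $0<\alpha,\kappa<1$. There is a randomized procedure, the tracker, that is told the steps of a run one at a time and outputs vectors $r_t,\hat h_t$ before step $t$. It has the following properties.*

*(i) Once the points and the tracker's coins are fixed, $z-r_t$ and $\hat h_t$ are functions of $P_tz$ and the steps before $t$.*

*(ii) The steps may depend on $z$ and on the outputs so far. With probability at least $1-\alpha$, we have $r_t\in N_{S_t}$ and $h_t\le\hat h_t\le8h_t+\kappa$ for all $t$, and*
$$\frac{\alpha^2}{L}\sum_{I=[p,q)}|Q_q\Delta_Iu|^2\le|z|^2+2\alpha\sum_t\sigma_tr_t(i_t)+21\alpha^2T,\tag{1}$$
*where the sum on the left is over all blocks.*

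*(iii) The tracker uses $\tilde O((K+1/\kappa)m^2n^{\omega-2})$ operations. Within the same bound, it computes at the end vectors $w_0=0,w_1,\dots,w_{T-1}$ such that $w_t\cdot x_i=(P_tu_t)(i)/K$ for all $i\in S_t$.*

The proof is in Section 5. We also need to know that most points have small leverage when they are retired. This follows from a volume argument of the kind used in [BFKV98, DV04, CMP16].

**Lemma 2** *In every run, $\sum_ih^*(i)\le H$, where $H=n(1+\ln(mn4^b))$.*

**Proof.** Write the points of $S$ in a basis of the lattice of integer points in their span. Let $\Psi(S)$ be the determinant of $A_S$ in these coordinates, or $1$ if the span is zero. It is a positive integer. The lattice has covolume at least one, so the Cauchy–Binet formula gives $\Psi([m])\le(mn4^b)^n$.

A retirement that preserves the span multiplies $\Psi$ by $1-h^*(i)\le\exp(-h^*(i))$. A retirement that reduces the span divides $\Psi$ by the square of a nonzero integer, as one sees by extending a basis of the smaller lattice to a basis of the larger. Thus retirements of the first kind contribute at most $\ln\Psi([m])$ to the sum. There are at most $n$ of the second kind, and each contributes $1$. □

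## 3 The Ho–Kashyap Algorithm

### 3.1 The standard algorithm

The procedure of Ho and Kashyap [HK65] keeps a target of the correct sign for each example. It fits the targets by least squares, and enlarges those that the fit overshoots.

The following observation motivates our version. The residual $r=Q_Su$ satisfies $\sum_{i\in S}r(i)(w^*\cdot x_i)=0$, so some $i\in S$ has $f(x_i)r(i)\le0$. Adding $f(x_i)$ to this target increases $|r|^2$ by at most $1$, and removing a point from $S$ cannot increase it. So there is a run in which every target reaches magnitude $K$, while the squared residual never exceeds $Km$. No margin enters this bound.

### 3.2 A modified version

Let $1/\alpha\ge4$ be an integer. Choose powers of two $K=\tilde O(1/\alpha^2)$ and $m=\tilde O(nb/\alpha^2)$ such that
$$K\ge L^4/\alpha^2,\qquad m\ge L^6H/\alpha^2.\tag{2}$$
Put $\lambda=L/\alpha$ and $\kappa=\alpha/\lambda$. Note that $\lambda H\le\alpha m$.

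**The Modified Ho–Kashyap Algorithm**

1. Given points $x_1,\dots,x_m$ and real labels $z\in\mathbf R^m$, start the tracker.
2. For $t=0,\dots,T-1$, put $s_t=z-r_t$. Let $i_t$ be the first index in $S_t$ maximizing $|s_t(i)|+2\lambda\hat h_t(i)$. Let $\sigma_t$ be the sign of $s_t(i_t)$, taking $+1$ at zero, and make the step $(i_t,\sigma_t)$.
3. Output this decision list: on input $x$, find the first $t$ with $|w_t\cdot x|\ge1/2$ and predict $\operatorname{sign}(w_t\cdot x)$. If there is no such $t$, predict $+1$.

By Lemma 1(iii), the algorithm uses $\tilde O(n^\omega b^2/\alpha^6)$ operations.

### 3.3 Combining the algorithm with the Tracking Lemma

Write $\mu_i=\mu(x_i)$, so that $f(x_i)\mu_i\ge\beta$. Given the points, let $z$ be random, independent of the tracker's coins, with $\mathbf Ez(i)^2\le2$.

Fix the points and the coins, and let $F_t$ be the $\sigma$-field generated by $P_tz$ and the steps before $t$. These fields increase with $t$. By Lemma 1(i), step $t$ is determined by $F_t$.

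Call $z$ *reusable* if, for every choice of points and coins, with probability at least $1-\alpha$,
$$\big|\mathbf E[z(j)\mid F_t]-\mu_j\big|\le2\lambda h_t(j)+2\alpha\quad\text{for all }t,j.\tag{3}$$
Noise-free labels are reusable, since then $z(j)=\mu_j$.

**Theorem 3** *If $z$ is reusable, there is a random variable $\Xi\ge0$ with $\mathbf E\,\Xi\le38\alpha$ such that, with probability at least $1-2\alpha$,*
$$\beta T-\sum_iu_T(i)\mu_i+\frac{\alpha}{2L}\sum_{I=[p,q)}|Q_q\Delta_Iu|^2\le\Xi T.\tag{4}$$

**Proof.** Define
$$W=\sum_iu_T(i)\big(z(i)-\mathbf E[z(i)\mid F_{t_i}]\big),\qquad\Xi=35\alpha+\frac{|z|^2}{2\alpha T}+\frac{|W|}{T}.$$
The value $u_T(i)$ is known at time $t_i$, and $z(i)$ is known at time $t_i+1$. So $W$, summed in order of retirement, is a sum of martingale differences, and $\mathbf EW^2\le K^2\mathbf E|z|^2\le2K^2m$. With (2) this gives $\mathbf E\,\Xi\le38\alpha$.

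Now suppose that (3) and the conclusions of Lemma 1(ii) hold. Both $Q_tz$ and $r_t$ lie in $N_{S_t}$, so
$$\sum_{j\in S_t}(w^*\cdot x_j)s_t(j)=\sum_{j\in S_t}(w^*\cdot x_j)z(j)=\sum_{j\in S_t}(w^*\cdot x_j)\mathbf E[z(j)\mid F_t].$$
The second equality holds because the middle sum is unchanged when $z$ is replaced by $P_tz$, and is therefore $F_t$-measurable. It follows that some $j\in S_t$ has
$$f(x_j)s_t(j)\ge f(x_j)\mathbf E[z(j)\mid F_t]\ge\beta-2\lambda h_t(j)-2\alpha.$$
By the choice of $i_t$, we get $|s_t(i_t)|\ge\beta-2\alpha-2\lambda\hat h_t(i_t)$. Lemma 2 gives
$$\sum_t2\lambda\hat h_t(i_t)\le16\lambda KH+2\alpha T\le18\alpha T.$$
Hence $\sum_t|s_t(i_t)|\ge(\beta-20\alpha)T$. Also, by (3) and Lemma 2,
$$\sum_t\sigma_tz(i_t)=\sum_iu_T(i)z(i)\le\sum_iu_T(i)\mu_i+4\alpha T+W.$$
Substitute $\sigma_tr_t(i_t)=\sigma_tz(i_t)-|s_t(i_t)|$ into (1) and divide by $2\alpha$. The last two bounds give (4). □

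### 3.4 From the sample to the distribution

The decision list has more entries than there are examples, so counting parameters does not show that it generalizes. We use instead the fact that its entries change slowly.

Call a list $w_0=0,w_1,\dots,w_{T-1}$ *$\varepsilon$-tame* for the sample if there is a run for which the following hold. (Set $w_T=0$.)

(a) $\sum_{I=[p,q)}\sum_{i\in S_q}(\Delta_Iw\cdot x_i)^2\le2(L+1)^3m$.

(b) For all but $\varepsilon m$ indices $i$, we have $f(x_i)\,w_{t_i}\cdot x_i\ge3/4$, and $f(x_i)\,w_t\cdot x_i\ge-1/4$ for every $t\le t_i$.

**Lemma 3** *Under random classification noise, if (4) holds with $\Xi=O(\alpha)$, then the output list is $O(\alpha/\beta)$-tame.*

**Proof.** For the blocks $[p,q)$ of one length, the matrices $P_q-P_p$ are projections with mutually orthogonal ranges. So for every vector $v$,
$$\sum_{I=[p,q)}|(P_q-P_p)v|^2\le(L+1)|v|^2.\tag{5}$$

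For (a), write $\Delta_I(Pu)=P_q\Delta_Iu+(P_q-P_p)u_p$. Each index is picked $K$ times, so $\sum_I|\Delta_Iu|^2\le(L+1)K^2m$. Expanding $u_p$ into at most $L$ increments and applying (5) gives
$$\sum_I|(P_q-P_p)u_p|^2\le L(L+1)^2K^2m.$$
Thus $\sum_I|\Delta_I(Pu)|^2\le2(L+1)^3K^2m$, which implies (a).

For (b), call step $t$ *wrong* if $\sigma_t\ne f(x_{i_t})$. Since $\mu=\beta f$, the quantity $\beta T-\sum_iu_T(i)\mu_i$ is $2\beta$ times the number of wrong steps. So (4) shows that only $O(\alpha/\beta)m$ indices receive more than $K/32$ wrong steps. It also shows that $\sum_I|Q_q\Delta_Iu|^2=O(LT)$.

We bound the residuals at all times together by the Rademacher–Menshov argument. Fix $I=[p,q)$ and let $v_t=Q_tQ_q\Delta_Iu$. Then $v_0=Q_q\Delta_Iu$, and $v_t=Q_t\Delta_Iu$ for $t\ge q$. By Cauchy–Schwarz and (5), with $J$ ranging over blocks,
$$\sum_i\max_{t<T}v_t(i)^2\le(L+1)\Big(|v_0|^2+\sum_J|\Delta_Jv|^2\Big)\le(L+2)^2|Q_q\Delta_Iu|^2.$$
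Each $Q_tu_t$ is a sum of at most $L$ terms $Q_t\Delta_Iu$ with $q\le t$. Therefore
$$\sum_i\max_{t<T}(Q_tu_t)(i)^2\le L(L+2)^2\sum_I|Q_q\Delta_Iu|^2=O(L^4Km).$$
By (2), only $O(\alpha^2m)$ indices ever have $|(Q_tu_t)(i)|>K/8$.

Take an index in neither exceptional set. For $t\le t_i$, the number $w_t\cdot x_i$ is within $1/8$ of $u_t(i)/K$. Moreover $f(x_i)u_t(i)\ge-K/32$ always, and $f(x_i)u_{t_i}(i)\ge K-1-K/16\ge7K/8$. This proves (b). □

**Lemma 4** *Let $0<\varepsilon<1$ and $m\ge CL^6H/\varepsilon^2$. With probability at least $0.9$ over $m$ points drawn from $D$, every $\varepsilon$-tame list has error at most $12\varepsilon$.*

**Proof.** We combine the double sample argument [VC71] with covering by Perceptron updates, as in [Zha02]. Draw $m$ further points $x_{m+1},\dots,x_{2m}$. Given a list that is tame for the first half, we construct a set $\Gamma\subseteq[2m]$ that has a short description and on which the list is correct.

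First we describe the matrices $A_t$ approximately. Let $\pi_i$ be the least power of two that is at least $\min(1,CLh^*(i)+1/m)$. By Fact 3, a union bound over $t$, Lemma 2 and Markov's inequality, there is a set $B\subseteq[m]$ of size $O(LH)$ such that
$$\hat A_t=\sum_{i\in B\cap S_t}x_ix_i^T/\pi_i\quad\text{satisfies}\quad\tfrac12A_t\preceq\hat A_t\preceq2A_t\quad\text{for all }t.$$
The triples $(i,\pi_i,t_i)$ for $i\in B$ determine every $\hat A_t$. Put $\tau=2H/(\varepsilon m)$ and
$$Z_t=\{j\in[2m]:\ x_jx_j^T\preceq\tau\hat A_t\}.$$
These sets decrease with $t$. If $j\in Z_t$, then $x_j$ lies in the range of $\hat A_t$ and $x_j^T\hat A_t^+x_j\le\tau$.

Next we describe the increments. Let $\xi=1/(10L)$. For each block $I=[p,q)$, start with $d_I=0$. While some $j\in Z_q$ has $|(\Delta_Iw-d_I)\cdot x_j|>\xi$, add $\pm(\xi/\tau)\hat A_q^+x_j$ to $d_I$, using the sign of this inner product.

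Each update lowers $(\Delta_Iw-d_I)^T\hat A_q(\Delta_Iw-d_I)$ by at least $\xi^2/\tau$. By (a), the number of updates over all blocks is $O(L^3m\tau/\xi^2)=O(L^5H/\varepsilon)$. Each is specified by a block, an index and a sign.

Let $\hat w_t$ be the sum of the $d_I$ over the dyadic decomposition of $[0,t)$. If $j\in Z_t$ and $t'\le t$, then $|(w_{t'}-\hat w_{t'})\cdot x_j|\le0.1$. Let $\Gamma$ consist of those $j$ for which some $t$ satisfies
$$j\in Z_t,\qquad f(x_j)\,\hat w_t\cdot x_j\ge0.65,\qquad f(x_j)\,\hat w_{t'}\cdot x_j\ge-0.35\ \text{ for all }t'\le t.$$
The original list is correct on $\Gamma$. Also, $\Gamma$ contains every $i\le m$ that satisfies (b) and has $h^*(i)\le\tau/2$. By Lemma 2 it therefore misses at most $2\varepsilon m$ points of the first half.

Each item of the description takes $O(L)$ bits. So $\Gamma$ belongs to a family of $\exp(O(L^6H/\varepsilon))$ sets that depends on $f$ and the $2m$ points, but not on their division into halves.

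Suppose some tame list has error above $12\varepsilon$. Then with probability at least $1/2$ it errs on $6\varepsilon m$ or more points of the second half, and $\Gamma$ misses all of these. Swap each pair $x_i,x_{m+i}$ at random. Consider a fixed set that misses $k\ge6\varepsilon m$ points in all. For it to be split so unevenly, a sum of at most $k$ random signs must reach $k/2$. This has probability at most $\exp(-k/8)\le\exp(-3\varepsilon m/4)$. A union bound over the family completes the proof. □

## 4 Learning with Noise

### 4.1 Reusing the sample

Given noisy labels $y\in\{-1,1\}^m$, we run the algorithm on $z=y+g$, where $g$ is a standard Gaussian vector. Adding noise to permit adaptive reuse of data is an idea from [DFH+15]. The martingale below is an adaptive form of the recursive residuals of [BDE75].

**Lemma 5** *If, given the points, the labels $y_i$ are independent with means $\mu_i$, then $z=y+g$ is reusable.*

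**Proof.** Fix the points and coins. Consider a fixed sequence of $t$ steps that leaves the set $S$. The event that the algorithm makes these steps is determined by $P_Sz$. This follows by induction from Lemma 1(i), since $P_{S'}z=P_{S'}P_Sz$ whenever $S'\supseteq S$. As $Q_Sg$ is independent of $(y,P_Sg)$, we obtain two conclusions.

(A) Given $y$ and $F_t$, the vector $Q_tg$ is a centered Gaussian with covariance $Q_t$.

(B) Given $F_t$, the probability of a label vector $y'$ is proportional to its prior probability times $\exp(-|P_t(z-y')|^2/2)$.

Fix $j$ and put $\zeta_t=(P_tg)(j)$, which is determined by $y$ and $F_t$. The matrix $P_{t+1}$ is determined by $F_t$. So by (A), given $y$ and $F_t$, the increment $\zeta_{t+1}-\zeta_t$ is a centered Gaussian with variance $h_{t+1}(j)-h_t(j)$. Hence
$$X_t=2\cosh(\lambda\zeta_t)\exp(-\lambda^2h_t(j)/2)$$
is a martingale of mean $2$ with respect to $(y,F_t)$. Consequently $\mathbf E[X_t\mid F_t]$ is a nonnegative martingale with respect to $F_t$.

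By the maximal inequality, this last martingale stays below $\exp(L)$ for all $t$ and $j$, except with probability $2m\exp(-L)\le\alpha$. Outside that event, Jensen's inequality gives
$$\mathbf E\big[|\zeta_t|\bigm|F_t\big]\le\lambda h_t(j)/2+\alpha.\tag{6}$$

Flipping the true label $y_j$ multiplies the likelihood in (B) by
$$\exp\big(-2y_j\zeta_t-2h_t(j)\big).\tag{7}$$
So, given $F_t$ and the other labels, the log-odds of $y_j$ differ from their prior value by at most $2|\zeta_t|+2h_t(j)$. A sign with log-odds $a$ has mean $\tanh(a/2)$, so the conditional mean of $y_j$ is within $|\zeta_t|+h_t(j)$ of $\mu_j$. This is trivially true if $\mu_j=\pm1$.

Finally, (A) gives $\mathbf E[g(j)\mid F_t]=\mathbf E[\zeta_t\mid F_t]$. Averaging over the labels, we get
$$\big|\mathbf E[z(j)\mid F_t]-\mu_j\big|\le2\,\mathbf E\big[|\zeta_t|\bigm|F_t\big]+h_t(j).$$
Together with (6), this implies (3). □

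**Proof of Theorem 1.** Take $\alpha$ to be a sufficiently small constant times $\epsilon(1-2\eta)$. By Lemma 5, Theorem 3 and Markov's inequality, (4) holds with $\Xi\le380\alpha$ with probability at least $0.9-2\alpha$. The list is then $(\epsilon/24)$-tame by Lemma 3. By Lemma 4, one trial produces error at most $\epsilon/2$ with probability at least $1/2$.

Make $O(\log(2/\delta))$ independent trials and test the lists on $\tilde O(1/\alpha^2)$ fresh examples. A list of error $a$ disagrees with a noisy label with probability $(1-\beta)/2+\beta a$. By Hoeffding's inequality, the list that tests best has error at most $\epsilon$ with probability at least $1-\delta$. One evaluation costs $O(nT)$, so testing is within the stated bound. □

### 4.2 Massart noise

**Proof of Theorem 2.** Take $1/\alpha=\lceil25/\epsilon\rceil$. Insert the test point at a uniformly random position $j$ among $m-1$ examples, and give it the label $+1$. Run the algorithm on $z=y+g$. Predict the sign of a random one of the $K$ steps that pick $j$. The error probability is $(1-\mathbf E[u_T(j)\mu_j]/K)/2$.

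Suppose first that the test point were instead given an independent label of mean $\mu_j$. Then $j$ would be independent of the run. Lemma 5 and Theorem 3 would give
$$\mathbf E[u_T(j)\mu_j]/K=\mathbf E\Big[\sum_iu_T(i)\mu_i\Big]\Big/T\ge\beta-42\alpha,$$
and the error would be at most $\eta+21\alpha$.

It remains to bound the effect of flipping $y_j$, with the points, coins and $y$ fixed. The value $u_T(j)$ is determined by $F_{t_j}$. On this field, the likelihood ratio of the flipped to the unflipped experiment is (7) at $t=t_j$. Since $1-\exp(-a)\le a$, the total variation distance is at most $2\mathbf E|\zeta_{t_j}|+2\mathbf Eh^*(j)$.

Optional stopping gives $\mathbf E\zeta_{t_j}^2=\mathbf Eh^*(j)$. By Lemma 2, the distance averaged over $j$ is at most $2\sqrt{H/m}+2H/m\le4\alpha$. The error is therefore at most $\eta+25\alpha\le\eta+\epsilon$. □

## 5 Proof of Lemma 1

Randomized QR factorization chooses a batch of pivots from a sketch [DG17, MQHG17]. We apply this idea recursively, and make each sketch an overestimate so that its errors have a favorable sign.

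A *model* on $S$ is a pair $(r,M)$, where $r\in N_S$ and $M$ is positive semidefinite with range in $N_S$. It represents the function
$$\varphi(v)=2r\cdot v+v^TMv.$$
Consider consecutive steps that retire a set $U$ and have displacement $d=\alpha\sum_t\sigma_te_{i_t}$. To *advance* the model through them is to form
$$v^*=d-M_{UU}^+(r+Md)_U,\qquad r'=r+Mv^*,\qquad M'=M-M_{\cdot U}M_{UU}^+M_{U\cdot},\tag{8}$$
where the correction to $d$ is placed in the coordinates $U$.

The Schur complement $M'$ vanishes on $U$ and has its range inside that of $M$. It satisfies
$$v^TM'v=\min\{(v+a)^TM(v+a):\ a\text{ supported on }U\}.\tag{9}$$

Suppose that $M\succeq Q_S$ on vectors supported on $U$. Then any such vector killed by $M$ is killed by $Q_S$, and so is orthogonal to $r+Md$. It follows that $r'$ vanishes on $U$. Hence $(r',M')$ is a model on $S\setminus U$, and $v^*$ minimizes $\varphi$ among vectors that agree with $d$ outside $U$. We call $\varphi(v^*)$ the *cost* of these steps in the model.

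In the special case $M=cQ_S$, completing the square gives
$$r'=Q_{S\setminus U}(r+cd),\qquad M'=cQ_{S\setminus U}.\tag{10}$$

### 5.1 The residuals

Fix $0<\theta\le1/L$. The blocks form a binary tree, and each block $I$ receives a model $(r_I,M_I)$ when it begins. The root receives $(Q_0z,Q_0)$.

For any other block $I=[p,q)$, advance its parent's model from the parent's starting time to $p$, obtaining $(r_I,M_I^-)$. For a left child this changes nothing. Then choose $M_I$ so that
$$(1+\theta)M_I^-\preceq M_I\preceq(1+3\theta)M_I^-\quad\text{on vectors with at most }|I|+1\text{ nonzero entries.}\tag{11}$$

To do this, put $k_I=\lceil C|I|\ln(2T/\alpha)/\theta^2\rceil$. If $k_I>n$, take $M_I=(1+2\theta)M_I^-$. Otherwise write $M_I^-=cG^TG$, draw a fresh sign matrix $\Phi$ with $k_I$ rows, and take
$$M_I=\frac{c(1+2\theta)}{k_I}(\Phi G)^T(\Phi G).$$
The range of $M_I$ lies inside that of $M_I^-$. Apply Fact 2, with accuracy $\theta/3$, to the images under $G$ of the at most $m^{|I|+1}$ relevant coordinate subspaces. A union bound shows that (11) holds for all blocks with probability at least $1-\alpha/2$. Since (11) covers every support, later adaptive choices do not affect it. Before step $t$, the tracker outputs $r_t=r_{[t,t+1)}$.

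Property (i) holds whether or not (11) does. Given the steps and coins, the matrices do not depend on $z$. At the root, $z-r=P_0z$. In (8) we have $z-r'=(z-r)-Mv^*$, and $v^*$ uses $r$ only through $r_U=z_U-(z-r)_U$. The retired coordinates $z_U$ are coordinates of $P_tz$, so (i) for $z-r_t$ follows by induction.

Assume (11) from now on. If $I=[p,q)$ has depth $\ell\ge1$, then on vectors with at most $|I|+1$ nonzero entries,
$$Q_p\preceq M_I^-\preceq M_I\preceq(1+3\theta)^\ell Q_p\preceq(1+20\theta L)Q_p.\tag{12}$$
This follows by induction from (9) and (10). Indeed, at most $|I|$ indices are retired between the start of the parent and $p$. So the vectors $v+a$ in (9) have at most $2|I|+1$ nonzero entries, and the parent's inequality applies to them. In particular, all the advances behave as described above, and $r_t\in N_{S_t}$.

Let $\operatorname{cost}(I)$ and $\operatorname{cost}^-(I)$ be the costs of the steps of $I$ in $(r_I,M_I)$ and $(r_I,M_I^-)$. If $I$ has children $I_1,I_2$, then
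$$\operatorname{cost}(I)=\operatorname{cost}^-(I_1)+\operatorname{cost}^-(I_2).\tag{13}$$
To see this, advance the model of $I$ through $I_1$, and write $\varphi(v^*+v)=\varphi(v^*)+2r'\cdot v+v^TM_Iv$. The vector $r'$ vanishes on the indices retired in $I_1$. By (9), minimizing over those coordinates replaces $M_I$ by $M_{I_2}^-$.

Now let $I=[p,q)$ be a block other than the root, and let $v$ attain $\operatorname{cost}(I)$. The vector $v$ has at most $|I|$ nonzero entries and agrees with $\alpha\Delta_Iu$ on $S_q$. By (11) and (12),
$$\operatorname{cost}(I)-\operatorname{cost}^-(I)\ge\theta\,v^TM_I^-v\ge\theta|Q_pv|^2\ge\theta|Q_qv|^2=\theta\alpha^2|Q_q\Delta_Iu|^2.\tag{14}$$
The root has cost at least $-|z|^2$, and $Q_T=0$. Summing (13) and (14) over the tree therefore gives
$$\sum_t\operatorname{cost}([t,t+1))\ge-|z|^2+\theta\alpha^2\sum_I|Q_q\Delta_Iu|^2.$$
Take $\theta=1/L$. Evaluating a leaf's function at $\alpha\sigma_te_{i_t}$ shows that its cost is at most $2\alpha\sigma_tr_t(i_t)+21\alpha^2$. This proves (1).

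### 5.2 The leverages

We keep a second copy of the tree, with its own coins, whose steps are only the $m$ retirements. Only its matrices are needed. Choose its parameter $\theta$ so that $\rho=20\theta L$ satisfies $10L\rho^2\le\kappa$, with $\theta^{-2}=O(L^3/\kappa)$.

Let $I_0\supset I_1\supset\cdots$ be the path from the root to the current leaf. Let $Q^{(\ell)}$ be the true projection at the start of $I_\ell$. Fix an index $i$, and for $\ell\ge1$ put
$$a_\ell=(Q^{(\ell-1)}-Q^{(\ell)})_{ii},\qquad\hat a_\ell=(M_{I_{\ell-1}}-M^-_{I_\ell})_{ii}.$$
Then $h_t(i)=h_0(i)+\sum_\ell a_\ell$. The tracker outputs
$$\hat h_t(i)=h_0(i)+\sum_\ell(4\hat a_\ell+2\rho^2).$$
This depends only on the points, coins and earlier steps, as (i) requires.

Write $M=M_{I_{\ell-1}}$ and $Q=Q^{(\ell-1)}$. Let $U$ be the set retired between the starts of the two blocks. By (8),
$$\sqrt{\hat a_\ell}=\max\{v^TMe_i:\ v\text{ supported on }U,\ v^TMv\le1\},$$
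and the same formula with $Q$ gives $\sqrt{a_\ell}$.

On the coordinates $U\cup\{i\}$, (12) gives $0\preceq M-Q\preceq\rho Q$. So $|v^T(M-Q)e_i|\le\rho\sqrt{v^TQv}$ by Cauchy–Schwarz. It follows that
$$\sqrt{\hat a_\ell}\le\sqrt{a_\ell}+\rho,\qquad\sqrt{a_\ell}\le\sqrt{(1+\rho)\hat a_\ell}+\rho.$$
Hence $a_\ell\le4\hat a_\ell+2\rho^2\le8a_\ell+10\rho^2$. Summing over $\ell$ gives $h_t\le\hat h_t\le8h_t+\kappa$. The two trees together fail with probability at most $\alpha$, which proves (ii).

### 5.3 The number of operations

Every matrix is kept in one of two forms. Above the first sketch it is $cQ_S$, stored as the pair $(c,S)$. By Fact 1, in $O(mn^{\omega-1})$ operations we can find the diagonal of $Q_S$ and apply $Q_S$ to $n$ vectors. This suffices for (10) and for sketching.

From the first sketch down, $M_I=cG^TG$ for an explicit $k_I\times m$ matrix $G$, with $k_I\le n$. The Schur complement is obtained by projecting the columns of $G$ orthogonally to those indexed by $U$. Since $|U|\le k_I$, computing (8), the diagonal and the next sketch takes $O(mk_I^{\omega-1})$ operations.

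In either case, creating a child of $I$ costs $O(m\min(n,k_I)^{\omega-1})=O(mk_In^{\omega-2})$. The sum of the $k_I$ is $\tilde O(T)$ in the first tree and $\tilde O(m/\kappa)$ in the second. This gives the bound in (iii).

It remains to compute the $w_t$ once the run is known. Cut the run into blocks of length between $n/2$ and $n$. For each such block $[p,q)$, compute $Q_pu_p$ and the columns of $Q_p$ whose indices are picked in the block. This costs $O(mn^{\omega-1})$.

Let $p'$ be the midpoint. By (10), advancing $(Q_pu_p,Q_p)$ through the first half, with displacement $u_{p'}-u_p$, gives $(Q_{p'}u_{p'},Q_{p'})$. By (8), the new vector and the needed new columns can be computed from the stored columns, in $O(m(q-p)^{\omega-1})$ operations. Recursing on both halves produces every $Q_tu_t$, and hence every $P_tu_t$, in $\tilde O(Tmn^{\omega-2})$ operations.

Finally, select a basis $B$ from the points greedily, in reverse order of retirement. Then $B\cap S_t$ spans the points of $S_t$ for every $t$. Let $w_t$ be the minimum-norm solution of $w_t\cdot x_i=(P_tu_t)(i)/K$ for $i\in B$. It satisfies the same equation on all of $S_t$, because $P_tu_t$ is linear there. All $T$ systems have the same matrix, so together they cost $O(Tn^{\omega-1})$. This completes the proof of Lemma 1. □

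### 5.4 The lengths of the numbers

For any fixed $\gamma>0$, the algorithm can be run on rationals of polynomial length, at the price of a factor $O(T^\gamma)$ in the number of operations.

Draw sketches only at depths divisible by $\lceil\gamma L\rceil$, and at other depths simply multiply by $1+2\theta$. This preserves (11) and increases the cost of each block by a factor $O(T^\gamma)$. Between two sketching depths, the matrices along a path are multiples of Schur complements of one matrix, so their entries are given by ratios of its minors. Thus lengths grow by a polynomial factor only $O(1/\gamma)$ times. Each $r_I$ is obtained from $z$ by at most $L+1$ affine maps whose coefficients have polynomial length.

The Gaussians may also be rounded. With the points, labels and coins fixed, the steps are decided by the signs of affine functions of $g$. Over all possible histories there are $\exp(O(TL))$ such functions. Rounding $g$ to $k$ binary places changes the sign of a nonconstant one with probability at most $\sqrt m\,2^{-k}$. So $k=O(TL)$ leaves the whole run unchanged with probability at least $1-\alpha$, and the hypothesis depends on $g$ only through the run.

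## 6 Discussion and Open Problems

Every learner needs $\Omega(n)$ examples, and these have $\Omega(n^2)$ coordinates. If the exponent of matrix multiplication is $2$, our operation count is almost linear in that input size, for fixed $b$, $\epsilon$ and $\eta$.

The precision $b$ enters the count only through Lemma 2. Can one keep the exponent $\omega$ and remove $b$ altogether, as [DTK23] does with a larger polynomial? We also have no reason to think that the power $6$ of $1/\epsilon$ is best possible, and we have not tried to optimize the number of bit operations.

The hypothesis in Theorem 1 is a decision list, as in [BFKV98]. We do not know how to find a single threshold function in the same time. Under Massart noise, Theorem 2 reruns the algorithm for each test point, and it would be preferable to have an explicit list there as well.
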